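# The worst-case cost of Plug-and-Play with a black-box Gaussian denoiser, for Poisson and other pixelwise noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many calls to a pre-trained Gaussian denoiser are needed, in the worst case, to remove non-Gaussian noise. The image has $n$ bounded, finely quantized pixels and an arbitrary prior. The denoiser is a black box, known only to be nearly optimal on Gaussian inputs. The goal is to match the optimal error at a Gaussian noise level $\sigma$, within a tolerance below the pixelwise estimation error. Both $\sigma$ and the tolerance vary subpolynomially with $n$.

For every noise acting independently on the pixels, the answer is governed by the Hellinger deficiency of the noise with respect to Gaussian noise. If it is of order $n^{-\gamma}$ with $0<\gamma<1$, then $\exp(n^{1-\gamma+o(1)})$ calls are necessary and sufficient, up to a factor $1+o(1)$ in $\sigma$. For Poisson noise with subpolynomial gain $\zeta=o(\log n)$, there is a sharp threshold at $\sigma=\sqrt{2\log n}/\zeta$. One call suffices above it, while at a fraction $\theta<1$ of it the cost is $\exp(n^{1-\theta^2+o(1)})$. The lower bounds hold for all adaptive algorithms, even with gradient-step denoisers.

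## I. Introduction

Photon-limited imaging leads to linear Poisson inverse problems, where an image $x\in[0,1]^n$ must be estimated from

$$y\sim \tfrac1\zeta\,\mathcal P(\zeta Ax). \tag{1}$$

Here $A$ is a nonnegative matrix and the gain $\zeta$ sets the photon count.

Plug-and-Play (PnP) methods [2] access the image prior only through a denoiser. For model (1), one can train a denoiser on a dedicated noise [4], or reuse a Gaussian denoiser [5]. Modrzyk *et al.* [1] take the second route. Their algorithm PnP-MM combines the EM majorant of the likelihood with a Gaussian Gradient-Step (GS) denoiser [3]. It performs well at low counts, where the Anscombe approximation [6] breaks down.

Their analysis concerns the convergence of the iterates. It leaves open whether a good Gaussian denoiser is enough to produce a good reconstruction. Training only controls the denoiser on images corrupted by Gaussian noise, and an algorithm holding Poisson data may be unable to produce such an input near the unknown image.

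We answer this question in the worst case over priors and accurate denoisers. Our contributions are as follows.

- For every pixelwise noise, we give matching upper and lower bounds on the exponent of the number of denoiser calls, in terms of a one-dimensional deficiency (Theorem 1). The parameters are subpolynomial, and a vanishing relative slack in the noise level is allowed.
- The lower bound holds for GS denoisers with polynomially Lipschitz gradients and exponentially small training error (Theorem 2). The upper bound is attained by a non-adaptive algorithm that uses a single noise level.
- For Poisson denoising, we locate the threshold between one call and $\exp(n^{\Omega(1)})$ calls at $\sigma_*=\max\{\zeta^{-1/2},\sqrt{2\log n}/\zeta\}$. This is sharp when $\zeta/\log n$ tends to $0$ or $\infty$, and within a factor 3 otherwise (Theorem 3).
- At fixed gain and for any fixed blur kernel, $e^{cn}$ calls can be insufficient although the data identify the image with high probability (Corollary 1).

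Section II reviews earlier work. Section III gives the general result and the algorithm, and Section IV treats Poisson data. All proofs are in the Appendix.

## II. Related works

### A. Comparison of noise models

Let $\mathcal X=\{0,\frac1n,\dots,1\}$ be the set of gray levels. A *pixelwise noise* is a family $W=(W_a)_{a\in\mathcal X}$ of probability measures on a standard Borel space. It produces independent data $y_i\sim W_{x_i}$. We write $H^2(p,q)=\frac12\int(\sqrt{dp}-\sqrt{dq})^2$. The following is the Hellinger version of the deficiency of Blackwell and Le Cam [7], [8].

**Definition 1.** The deficiency of $W$ at level $\sigma$ is

$$\delta(\sigma)=\inf_Q\,\max_{a\in\mathcal X}H^2\big(QW_a,\ \mathcal N(a,\sigma^2)\big),$$

where $Q$ ranges over Markov kernels from the data space to $\mathbb R$.

The function $\delta$ is non-increasing, since a kernel can add Gaussian noise. Le Cam distances between Poisson and Gaussian models are bounded in [9]. Ma and Wu [10] turn Bernoulli data into nearly Gaussian data at a logarithmic cost in signal strength. Lou *et al.* [11] build reductions from the positive part of a signed kernel, and we use their device in Appendix D.

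A small deficiency is classically *sufficient* to reuse a Gaussian procedure. Our main result is that, for black-box denoisers, it is also *necessary*, and that its size fixes the cost.

### B. Plug-and-Play framework

A GS denoiser [3] has the form $D_s=\mathrm{Id}-\nabla g_s$, where $s$ is the noise level. The convergence analyses of [1], [3] assume that $\nabla g_s$ is Lipschitz and that the objective is bounded below. Recovery guarantees for specific PnP schemes are studied in [12], and Gaussian surrogates of the Poisson likelihood in [13].

The closest lower bound is due to Gupta *et al.* [14]. If one-way functions exist, posterior sampling from accurate scores is intractable for an inpainting operator. Bruna and Han [15] relate the tractability of Gaussian linear problems to the conditioning of the operator. Xun and Price [16] prove polynomial query lower bounds for unconditional sampling from approximate scores.

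In [14], [15] the obstruction comes from the forward operator. Ours comes from the noise and is already present for $A=\mathrm{Id}$. It concerns point estimation, needs no complexity assumption, and has a matching algorithm. Unlike the result of [14], it is an oracle bound. As in [14], our hard prior looks like a product measure at large noise levels.

## III. Plug-and-Play with a black-box denoiser

Throughout, $\xi$ denotes a standard Gaussian variable or vector. The letters $c,C$ denote positive constants, universal unless stated otherwise. The *error* of an estimate $\hat x$ is $\frac1n\mathbb E\|\hat x-x\|^2$. For a prior $\pi$, let $D_s^*(u)=\mathbb E[x\mid x+s\xi=u]$, and let $\mathrm{mmse}_\pi(s)$ be its error.

**Definition 2.** The *training error* of a family $D=(D_s)_{s>0}$ is

$$\sup_{s>0}\ \mathbb E\,\|D_s(x+s\xi)-D_s^*(x+s\xi)\|^2,\qquad x\sim\pi .$$

We call $D$ *accurate* if its training error is at most $1/n$.

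This is the excess of the usual denoising loss over its minimum, summed over all pixels.

An *algorithm with $K$ calls* knows the measurement model and receives $y$. It chooses at most $K$ pairs $(s,u)$, adaptively and possibly at random, and receives $D_s(u)$ for each. For a GS denoiser it also receives $g_s(u)$ and all derivatives of $g_s$ at $u$. It has unlimited computing power and no other access to $\pi$. PnP-MM, PnP-ADMM and diffusion samplers all fit this description.

**Definition 3.** Given $W$ and a tolerance $\varepsilon$, let $\mathcal K(\sigma)\in\{1,2,\dots,\infty\}$ be the least $K$ for which some algorithm with $K$ calls has error at most $\mathrm{mmse}_\pi(\sigma)+\varepsilon$, for every prior $\pi$ on $\mathcal X^n$ and every accurate $D$.

Let $m(W)$ be the least mean squared error for estimating one uniform gray level $a\in\mathcal X$ from one draw of $W_a$. We call a positive sequence *subpolynomial* if its logarithm is $o(\log n)$ in absolute value.

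**Theorem 1.** *Let $W$ be any pixelwise noise, possibly depending on $n$. Let $\sigma$, $\eta\le\frac12$ and $\varepsilon\le m(W)/4$ be subpolynomial, and fix $\gamma\in(0,1)$. For $n$ large enough:*

1. *If $\delta((1+\eta)\sigma)\ge n^{-\gamma}$, then $\log\mathcal K(\sigma)\ge c\,n^{1-\gamma}$.*
2. *If $\delta((1-\eta)\sigma)\le n^{-\gamma}$, then $\log\mathcal K(\sigma)\le n^{1-\gamma+o(1)}$.*
3. *If $\delta(\sigma)\le n^{-1-\gamma}$, then $\mathcal K(\sigma)=1$.*

One may take $\eta=1/\log n$. The first item follows from a stronger non-asymptotic statement.

**Theorem 2.** *Let $W$ be a pixelwise noise, $n\ge2$, $\sigma>0$ and $0<\eta\le1$. Set*

$$\Delta=\min\{\delta((1+\eta)\sigma),\ \eta^2\sigma^4,\ \eta^2\sigma^{-4}\},$$

*and assume $n\Delta\ge C\log n$. There is a random pair $(\pi,D)$ such that:*

1. *Each $D_s=\mathrm{Id}-\nabla g_s$ is a GS denoiser. The potential $g_s$ is smooth and bounded below, and $\nabla g_s$ is $n^C(1+s^{-2})$-Lipschitz.*
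2. *The training error of $D$ and $\mathrm{mmse}_\pi(\sigma)$ are always at most $e^{-cn\Delta}$.*
3. *Every algorithm with at most $e^{cn\Delta}$ calls has error at least $\frac12m(W)-e^{-cn\Delta}$, on average over $(\pi,D)$.*

These potentials satisfy the assumptions made on the regularizer in [1]. The prior is a random codebook that can be decoded at level $\sigma$ and is invisible at slightly larger levels. A positive deficiency provides a test that Gaussian noise passes, but that an input built from $y$ almost never passes. The denoiser reveals a codeword only on inputs that pass its test.

We now describe the algorithm behind the second item of Theorem 1. Set

$$\sigma_0=(1-\eta)\sigma,\qquad \tau^2=\tfrac13(\sigma^2-\sigma_0^2),\qquad R=\sigma_0\sqrt{2\log n}.$$

Let $Q$ be a nearly optimal kernel for $\delta(\sigma_0)$. Draw $w_i\sim Q(y_i,\cdot)$ independently and clip each $w_i$ to $[-R,1+R]$. With independent Gaussian vectors $\xi',\xi^0,\dots,\xi^K$, compute

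$$\left\{\begin{array}{l}
u=w+\tau\xi',\\[2pt]
u^+=u+\tau\xi^0,\qquad u^-=u-\dfrac{\sigma_0^2+\tau^2}{\tau}\,\xi^0,\\[6pt]
z^k=\Pi\, D_\sigma(u^++\tau\xi^k),\qquad k=1,\dots,K,\\[2pt]
\hat x\in\arg\min_{z\in\{z^1,\dots,z^K\}}\|z-u^-\|,
\end{array}\right. \tag{2}$$

where $\Pi$ is the projection onto $[0,1]^n$. The second line is the splitting used in Recorrupted-to-Recorrupted training [17]. The third line searches at random for an input on which the denoiser works, and the last line selects a good output.

## IV. Poisson inverse problems

### A. Denoising

We now take $W_a=\frac1\zeta\mathcal P(\zeta a)$. Define $\psi:(0,1]\to\mathbb R$ by

$$\psi\big(re^{1-1/r}\big)=\tfrac12-r-\tfrac12r^2+re^{1-1/r},\qquad 0<r\le1 .$$

The map $r\mapsto re^{1-1/r}$ is an increasing bijection of $(0,1]$. The derivative of the right-hand side is $(1+r)(e^{1-1/r}/r-1)$, which is negative for $r<1$. Hence $\psi$ decreases strictly from $\psi(0^+)=\frac12$ to $\psi(1)=0$.

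**Lemma 1.** *Let $\zeta\le n$ and $v=\zeta^2\sigma^2$.*

1. *If $v>\zeta$, then $\delta(\sigma)\le2(1+v)\,e^{-v\psi(\zeta/v)}$.*
2. *If $v\ge1$, then $\delta(\sigma)\ge c\min(1,\zeta^2)\,v^{-5/2}e^{-v/2}$.*
3. *If $\zeta\to\infty$ and $v\le\theta^2\zeta$ for a fixed $\theta\in(0,1)$, then $\liminf\delta(\sigma)>0$.*

**Theorem 3.** *Let $\zeta$ and $\varepsilon=o(\min(1,1/\zeta))$ be subpolynomial. Fix $\theta>0$ and let*

$$\sigma=\theta\sigma_*,\qquad \sigma_*=\max\Big\{\frac1{\sqrt\zeta},\ \frac{\sqrt{2\log n}}{\zeta}\Big\}.$$

1. *If $\theta<1$, then $\log\mathcal K(\sigma)\ge n^{1-\theta^2-o(1)}$.*
2. *If $\theta<1$ and $\zeta=o(\log n)$, then $\log\mathcal K(\sigma)=n^{1-\theta^2+o(1)}$.*
3. *If $\theta\ge3$, then $\mathcal K(\sigma)=1$ for large $n$. If $\zeta/\log n$ tends to $0$ or $\infty$, then $\theta>1$ is enough.*

Matching variances suggests that a gain $\zeta=\sigma^{-2}$ should suffice to reach a fixed Gaussian level $\sigma$. Theorem 3 shows that the critical gain is $\sqrt{2\log n}/\sigma$, which grows with the image size. In the second item $\mathcal K(\sigma)$ is finite, so the data contain the required information and the obstacle is only the number of calls.

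All these lower bounds also hold for the Poisson–Gaussian noise considered in [1], since an algorithm can add the electronic noise itself.

### B. Deblurring

**Corollary 1.** *Fix $\zeta,\alpha>0$. There is $c=c(\zeta,\alpha)>0$ such that the following holds for large $n$. Let $A\ge0$ have row and column sums at most 1, with $\|A\|_F^2\ge\alpha n$. For every algorithm for (1) with at most $e^{cn}$ calls, there are a prior and a GS denoiser, regular as in Theorem 2, such that:*

- *the training error and the Bayes error given $y$ are at most $e^{-cn}$;*
- *the error of the algorithm is at least $c$.*

This covers the identity and the periodic convolution by any fixed normalized blur kernel.

### C. The exact denoiser

For denoising, the logarithmic term in $\sigma_*$ is caused by the training error, however small. With the exact denoiser, one call on the raw data gives a dimension-free bound, up to constant factors.

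**Proposition 1.** *Let $A=\mathrm{Id}$. For all $n$, all $\zeta>0$ and every prior $\pi$ on $[0,1]^n$, the error of $D^*_{\sqrt{2/\zeta}}(y)$ is at most $5\,\mathrm{mmse}_\pi(2/\sqrt\zeta)$.*

No such bound holds for accurate denoisers, whatever the constants. Indeed, at fixed $\zeta$ and any fixed $\sigma$, Lemma 1 and Theorem 2 give instances where $\mathrm{mmse}_\pi(\sigma)$ is exponentially small in $n$, while the error stays bounded away from zero after exponentially many calls.

## V. Discussions

Our results are worst-case statements, and the hard priors are not models of natural images. They do not conflict with the experiments of [1]. They show that such performance cannot be deduced from the Gaussian training loss and the gradient-step structure alone.

The Lipschitz constants in Theorem 2 can be made independent of the image size. Fix $\zeta$, $\sigma$ and a large budget $K$. Take an image made of patches of $\lceil C\log K\rceil$ pixels, with $C=C(\zeta,\sigma)$, and place an independent instance of Theorem 2 on each patch. The Lipschitz constant becomes $(\log K)^{O(1)}(1+s^{-2})$, and both the training error per pixel and $\mathrm{mmse}_\pi(\sigma)$ are at most $1/K$. The error after $K$ calls remains bounded below, because an algorithm for one patch can simulate all the others. We prove no lower bound for Lipschitz constants close to 1.

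Some cases remain open. For $\zeta$ of order $\log n$, the threshold is located only within a factor 3. Theorem 1 does not resolve the boundary $\delta=n^{-1+o(1)}$. For $A\ne\mathrm{Id}$ we give only a lower bound.

## VI. Conclusion

We showed that, under pixelwise noise and with subpolynomial parameters, the worst-case cost of using a black-box Gaussian denoiser is governed by how well one pixel of data can imitate a Gaussian observation. Adaptivity, noise schedules and access to the potential do not improve the exponent. For Poisson data at low counts, the imitation becomes cheap when the Gaussian noise has a standard deviation above $\sqrt{2\log n}$ photons.

## References

[1] T. Modrzyk, A. Etxebeste, E. Bretin, V. Maxim, "A convergent Plug-and-Play Majorization-Minimization algorithm for linear Poisson inverse problems," arXiv:2603.24156, 2026.

[2] S. Venkatakrishnan, C. Bouman, B. Wohlberg, "Plug-and-Play priors for model based reconstruction," *IEEE GlobalSIP*, 2013.

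[3] S. Hurault, A. Leclaire, N. Papadakis, "Gradient step denoiser for convergent Plug-and-Play," *ICLR*, 2022.

[4] S. Hurault, U. Kamilov, A. Leclaire, N. Papadakis, "Convergent Bregman Plug-and-Play image restoration for Poisson inverse problems," *NeurIPS*, 2023.

[5] A. Rond, R. Giryes, M. Elad, "Poisson inverse problems by the Plug-and-Play scheme," *J. Vis. Commun. Image Represent.*, 2016.

[6] F. Anscombe, "The transformation of Poisson, binomial and negative-binomial data," *Biometrika*, 1948.

[7] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, 1953.

[8] L. Le Cam, "Sufficiency and approximate sufficiency," *Ann. Math. Statist.*, 1964.

[9] F. Ouimet, "On the Le Cam distance between Poisson and Gaussian experiments and the asymptotic properties of Szasz estimators," arXiv:2010.05146, 2020.

[10] Z. Ma, Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Statist.*, 2015.

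[11] M. Lou, G. Bresler, A. Pananjady, "Computationally efficient reductions between some statistical models," arXiv:2402.07717, 2024.

[12] T. Wolf, J. Fadili, J. Guo, R. Y. He, "Physics matters in PnP: recovery guarantees with the MMSE and NN denoisers," arXiv:2607.29525, 2026.

[13] A. Spitzer, L. Baldassari, V. Debarnot, I. Dokmanić, "Gaussian surrogates for Poisson imaging: some theoretical and empirical results," arXiv:2602.17274, 2026.

[14] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun, "Diffusion posterior sampling is computationally intractable," arXiv:2402.12727, 2024.

[15] J. Bruna, J. Han, "Posterior sampling with denoising oracles via tilted transport," arXiv:2407.00745, 2024.

[16] Z. Xun, E. Price, "Query lower bounds for diffusion sampling," preprint, 2026.

[17] T. Pang, H. Zheng, Y. Quan, H. Ji, "Recorrupted-to-Recorrupted: unsupervised deep learning for image denoising," *CVPR*, 2021.

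[18] L. Birgé, "Sur un théorème de minimax et son application aux tests," *Probab. Math. Statist.*, 1984.

[19] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci.*, 1953.

[20] D. Guo, S. Shamai, S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[21] T. S. Han, S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[22] L. Birgé, P. Massart, "Minimum contrast estimators on sieves: exponential bounds and rates of convergence," *Bernoulli*, 1998.

[23] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

## VII. Appendix

### A. Two preliminary lemmas

Recall that $H$ is a metric that decreases under Markov kernels, that $H^2$ is subadditive on products, and that $H^2\le\mathrm{TV}\le\sqrt2H$. The affinity $1-H^2$ equals $e^{-(a-b)^2/8s^2}$ for $\mathcal N(a,s^2)$ and $\mathcal N(b,s^2)$. It equals $e^{-(\sqrt a-\sqrt b)^2/2}$ for $\mathcal P(a)$ and $\mathcal P(b)$.

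The Bayes error is concave in the prior. In particular, if $P\ge\lambda P'$, the Bayes error under $P$ is at least $\lambda$ times that under $P'$.

**Lemma 2.** *Let $n\ge16$. For Gaussian noise of level $s\ge n^{-1/2}$, we have $m(W)\ge c\min(1,s^2)$. For Poisson noise with $\zeta\le n$, we have $m(W)\ge c\min(1,1/\zeta)$.*

*Proof.* In the Poisson case put $s=\zeta^{-1/2}$. Choose $h\in\mathcal X$ between $\min(1,s)/8$ and $\min(1,s)/4$. For $a\in\mathcal X\cap[\frac12,\frac34]$, the densities $p,q$ of $W_a,W_{a+h}$ have affinity at least $c$. By Cauchy–Schwarz, the Bayes error of the uniform prior on $\{a,a+h\}$ is

$$\frac{h^2}2\int\frac{pq}{p+q}\ \ge\ \frac{h^2}4\Big(\int\sqrt{pq}\Big)^2\ge c\,h^2 .$$

The average of these two-point priors over $a$ is at most $C$ times the uniform law on $\mathcal X$. Concavity concludes. ∎

The next lemma combines Blackwell's criterion [7] with the minimax construction of Hellinger tests [18].

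**Lemma 3.** *Let $\sigma_1<\sigma_2$ and $\delta=\delta(\sigma_2)$. There are a law $P$ on $\mathcal X$ with $P_a\ge\frac1{2(n+1)}$, and smooth functions $t_s(a,\cdot):\mathbb R\to[\frac14,4]$ for $0<s\le\sigma_1$, with the following properties. Here $X\sim P$ and $Y\sim W_X$.*

1. *$\mathbb E[1/t_s(a,a+s\xi)]\le b(a)$, where $b$ does not depend on $s$ and $\mathbb E\,b(X)\le1-\delta/4$.*
2. *$\sup_u\mathbb E[t_s(X,u)\mid Y]\le d(Y)$, where $d$ does not depend on $s$ and $\mathbb E\,d(Y)\le1-\delta/4$.*
3. *$|\partial_u^k\log t_s|\le C(\sigma_2^2-\sigma_1^2)^{-k/2}$ for $k=1,2$.*

*Proof.* Let $G_a=\mathcal N(a,\sigma_2^2)$. Consider the pairs $(P,f)$ where $P$ is a law on $\mathcal X$ and $f_a\in L^\infty(\mathbb R)$ satisfies $P_a/2\le f_a\le2P_a$. They form a convex, weak-\* compact set. Let $Q$ range over the convex set of kernels for which all $QW_a$ have Lebesgue densities. With the convention $0/0=0$, put

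$$\Phi(P,f;Q)=\sum_a\int f_a\,d(QW_a)+\sum_a\int\frac{P_a^2}{f_a}\,dG_a .$$

This is affine in $Q$. It is convex and lower semicontinuous in $(P,f)$, because the last integral is the supremum of $\int(2wP_a-w^2f_a)\,dG_a$ over measurable $w:\mathbb R\to[\frac12,2]$.

For $p,q\ge0$, let $t$ be $\sqrt{q/p}$ clipped to $[\frac12,2]$. Then

$$pt+q/t\le p+q-\tfrac12(\sqrt p-\sqrt q)^2 .$$

This is clear without clipping. For $q\ge4p$ it reduces to $\frac32p\le\sqrt{pq}$, and the remaining case is symmetric. Given $Q$, put all the mass of $P$ on a level with $H^2(QW_a,G_a)\ge\delta$, and apply this inequality to the two densities. We get $\min_{P,f}\Phi\le2-\delta$.

Fan's theorem [19] allows us to exchange $\min$ and $\sup$ for a function that is convex and lower semicontinuous on a compact convex set and concave in the other variable. Hence a single pair satisfies $\sup_Q\Phi\le2-\delta$. Average it with the pair $P_a=f_a=\frac1{n+1}$, for which $\Phi=2$. The result satisfies $\sup_Q\Phi\le2-\delta/2$ and $P_a\ge\frac1{2(n+1)}$.

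Put $t_a=f_a/P_a$. The two numbers

$$\sup_Q\sum_aP_a\int t_a\,d(QW_a)\qquad\text{and}\qquad\sum_aP_a\int t_a^{-1}\,dG_a \tag{3}$$

lie in $[\frac12,2]$ and sum to at most $2-\delta/2$. Multiply all $t_a$ by one constant in $[\frac12,2]$, so that both numbers become their geometric mean. They are then at most $1-\delta/4$.

Define $t_s(a,u)=\mathbb E\,t_a(u+\sqrt{\sigma_2^2-s^2}\,\xi)$. Item 3 follows by differentiating the Gaussian kernel. Item 1 follows from Jensen's inequality, with $b(a)=\int t_a^{-1}dG_a$.

For item 2, let $d(y)=\sup_u\mathbb E[t_{\sigma_1}(X,u)\mid Y=y]$. The bound holds for all $s\le\sigma_1$, because $t_s$ is a Gaussian average of translates of $t_{\sigma_1}$. Choose a measurable, rational-valued near-maximizer $u(y)$, and use $Q(y,\cdot)=\mathcal N(u(y),\sigma_2^2-\sigma_1^2)$ in (3). This gives $\mathbb E\,d(Y)\le1-\delta/4$. ∎

### B. Proof of Theorem 2

Apply Lemma 3 with $\sigma_1=(1+\eta/2)\sigma$ and $\sigma_2=(1+\eta)\sigma$. The hypothesis implies that $n$ is large, $n^{-1/4}\le\sigma\le n^{1/4}$ and $\eta\ge n^{-1/2}$.

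**1) The prior.** Let $\varphi_s$ be the density of $s\xi$. Let $p_s^0=P^{\otimes n}*\varphi_s$, and let $D_s^0$ be the exact denoiser of $P^{\otimes n}$. For $x\in\mathcal X^n$ define

$$\ell_s(x,u)=\log\frac{\varphi_s(u-x)}{p_s^0(u)}\ \le\ n\log(2n+2). \tag{4}$$

Let $I(s)$ be the mutual information between $X\sim P$ and $X+s\xi$, and set $\Gamma=\frac14(I(\sigma)-I(\sigma_1))$. The I-MMSE identity [20] states that $-s^3I'(s)$ is the Bayes error of $X$ at level $s$. Since $P$ dominates half the uniform law, Lemma 2 gives $\Gamma\ge c\eta\min(1,\sigma^{-2})\ge c\Delta$.

For $x\sim P^{\otimes n}$, the variable $\ell_s(x,x+s\xi)$ is a sum of $n$ i.i.d. terms $\iota$ of mean $I(s)$. They satisfy $\mathbb Ee^{-\iota}=1$ and $\mathbb Ee^{\iota}\le\int_{\mathbb R}\max_a\varphi_s(u-a)\,du\le1+1/s$. Their sub-exponential norm is thus at most $C\max(1,1/s)$. Bernstein's inequality gives

$$\mathbb P\big(|\ell_s(x,x+s\xi)-nI(s)|\ge n\Gamma\big)\le2e^{-cn\Delta},\qquad s\in\{\sigma,\sigma_1\}. \tag{5}$$

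Draw $x^1,\dots,x^M$ independently from $P^{\otimes n}$, with $M=\lceil e^{n(I(\sigma_1)+2\Gamma)}\rceil$. Let $\pi$ be their empirical measure and $p_s=\pi*\varphi_s$.

At level $\sigma$, decode $u$ as the first $x^j$ with $\ell_\sigma(x^j,u)\ge n(I(\sigma)-\Gamma)$. The true codeword fails this test with probability bounded by (5). For each $u$, the mean of $e^{\ell_\sigma(\cdot,u)}$ under $P^{\otimes n}$ is 1. By Markov's inequality, some other codeword passes with probability at most $(M-1)e^{-n(I(\sigma)-\Gamma)}\le e^{-n\Gamma}$. Hence

$$\mathbb E\,\mathrm{mmse}_\pi(\sigma)\le3e^{-cn\Delta}. \tag{6}$$

**2) The denoiser.** Fix a smooth non-decreasing function $\chi$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Put $\rho(z)=e^z\chi(z+n)$ and $\Lambda=n+n\log(2n+2)$. For $s\le\sigma_1$, define

$$T_j(u)=\sum_i\log t_s(x_i^j,u_i),\qquad z_j(u)=\ell_s(x^j,u)-\Lambda\big(1-\chi(T_j(u))\big),$$

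$$\tilde L=e^{-n}+\frac1M\sum_j\rho(z_j),\qquad g_s=-s^2\log(p_s^0\tilde L).$$

For $s>\sigma_1$, define $g_s=-s^2\log p_s^0$. Set $D_s=\mathrm{Id}-\nabla g_s$. By Tweedie's formula, $D_s=D_s^0+s^2\nabla\log\tilde L$ in the first case and $D_s=D_s^0$ in the second.

Each $g_s$ is smooth. It is bounded below because $p_s^0\tilde L\le p_s^0+p_s$ is bounded. We have $s^2\nabla_u\ell_s(x,u)=x-D_s^0(u)$ and $\|\nabla D_s^0\|\le s^{-2}$. With item 3 of Lemma 3, this gives

$$s^2\|\nabla z_j\|\le n^C,\qquad s^2\|\nabla^2z_j\|\le n^C(1+s^{-2}).$$

Moreover $|\rho'|+|\rho''|\le C(\rho+e^{-n})$. Therefore $\log\tilde L$ satisfies the same two bounds with a larger $C$. This proves item 1.

**3) Training error for $s\le\sigma_1$.** Let $L=p_s/p_s^0=\frac1M\sum_je^{\ell_s(x^j,\cdot)}$, so that $D_s^*=D_s^0+s^2\nabla\log L$. Call $j$ *bad at $u$* if $T_j(u)\le1$ or $\ell_s(x^j,u)\le1-n$. Let $L_{\rm bad}(u)$ be the contribution of the bad indices to $L(u)$.

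If $j$ is not bad, then $\rho(z_j)=e^{\ell_s(x^j,\cdot)}$ near $u$. For every $j$, we have $\rho(z_j)\le e^{\ell_s(x^j,\cdot)}$ and $|\rho'(z_j)|\le Ce^{\ell_s(x^j,\cdot)}$. Hence

$$|L-\tilde L|\le L_{\rm bad}+e^{-n},\qquad s^2\|\nabla L-\nabla\tilde L\|\le n^CL_{\rm bad}.$$

Using the identity

$$\nabla\log L-\nabla\log\tilde L=\frac{\nabla L-\nabla\tilde L}{L}+\frac{\tilde L-L}{L}\,\nabla\log\tilde L$$

and the bounds of step 2, we obtain $\|D_s-D_s^*\|\le n^C\min\{1,(L_{\rm bad}+e^{-n})/L\}$. Integrating the square against $p_s=Lp_s^0$ gives

$$\int\|D_s-D_s^*\|^2p_s\le n^C\Big(e^{-n}+\frac1M\sum_j\mathbb P_\xi\big(j\text{ is bad at }x^j+s\xi\big)\Big).$$

Apply Markov's inequality to $e^{-T_j}$ and to $e^{-\ell_s}$. The $j$-th probability is at most $e\prod_ib(x_i^j)+e^{1-n}$. The resulting bound does not depend on $s$, and its mean over the codebook is at most $n^Ce^{-n\delta/4}$.

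**4) Training error for $s>\sigma_1$.** We use the soft-covering argument of [21]. For $f:\mathcal X^n\to[0,1]$, let

$$F_{f,s}(u)=\frac1M\sum_jf(x^j)\varphi_s(u-x^j),$$

and let $F_{f,s}^0$ be its mean over the codebook. At $s=\sigma_1$, split each term according to whether $\ell_s(x^j,u)\le n(I(\sigma_1)+\Gamma)$. The part where this holds has variance at most $p_s^0(u)^2e^{-n\Gamma}$ at each $u$. The other part has expected $L^1$ norm bounded by (5). Thus

$$\mathbb E\|F_{f,\sigma_1}-F_{f,\sigma_1}^0\|_1\le e^{-n\Gamma/2}+4e^{-cn\Delta}.$$

For each codebook, this $L^1$ distance is non-increasing in $s$, since Gaussian convolution contracts $L^1$. Take $f(x)=x_i$. Both $D^*_{s,i}$ and $D^0_{s,i}$ lie in $[0,1]$, so

$$\int|D^*_{s,i}-D^0_{s,i}|^2p_s\le\|F_{f,s}-p_sD^0_{s,i}\|_1\le\|F_{f,s}-F_{f,s}^0\|_1+\|F_{1,s}-F_{1,s}^0\|_1 .$$

Summing over $i$, the supremum over $s>\sigma_1$ of $\int\|D_s-D_s^*\|^2p_s$ has mean at most $Cne^{-cn\Delta}$.

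**5) The calls do not find the image.** Let $x=x^J$, with $J$ uniform. Consider an algorithm with $K$ calls. We may assume that it is defined for all possible answers and that its output lies in $[0,1]^n$.

Run it a second time, with the same data and internal randomness, after deleting the term $\rho(z_J)$ from $\tilde L$. Let $\mathcal F$ be generated by $y$, $J$, the other codewords and the internal randomness. The second run is $\mathcal F$-measurable. Given $\mathcal F$, the pixels $x_i$ are independent, each with the law of $X$ given $Y=y_i$. The error of the second run is therefore at least the Bayes error of $X$ given $Y$, which is at least $m(W)/2$.

Let $(s,u)$ be a call of the second run with $s\le\sigma_1$. By item 2 of Lemma 3,

$$\mathbb P(T_J(u)\ge0\mid\mathcal F)\le\prod_i\mathbb E[t_s(x_i,u_i)\mid\mathcal F]\le\prod_id(y_i).$$

The last product has mean at most $e^{-n\delta/4}$.

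If $T_J(u)<0$, then (4) gives $z_J\le-n$ near $u$. The deleted term then vanishes near $u$, and the two oracles give the same answer, including all derivatives. They always agree for $s>\sigma_1$. By induction on the calls, the two runs coincide except with probability $Ke^{-n\delta/4}$. The average error of the algorithm is thus at least

$$\tfrac12m(W)-Ke^{-n\delta/4}. \tag{7}$$

**6) Conclusion.** By (6), steps 3 and 4, and $n\Delta\ge C\log n$, the sum of the training error and $\mathrm{mmse}_\pi(\sigma)$ has mean at most $e^{-2c_1n\Delta}$, for a universal $c_1>0$. It is therefore at most $e^{-c_1n\Delta}$ on an event of probability at least $1-e^{-c_1n\Delta}$. Condition the codebook on this event. Since the loss lies in $[0,1]$, this lowers (7) by at most $e^{-c_1n\Delta}$. Items 2 and 3 follow for $c$ small enough. ∎

### C. Proof of Theorem 1

**1)** For large $n$ we have $\Delta\ge n^{-\gamma}$, so Theorem 2 applies and its denoisers are accurate. Also $\frac12m(W)-e^{-cn\Delta}>\varepsilon+e^{-cn\Delta}$ for large $n$. Hence $\mathcal K(\sigma)>e^{cn\Delta}$.

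**2)** Fix $x$. Let $\mathcal L(u)=\frac1n\|\Pi D_\sigma(u)-x\|^2\in[0,1]$ and $r(x)=\mathbb E\,\mathcal L(x+\sigma\xi)$. For an accurate denoiser,

$$\mathbb E_\pi\,r(x)\le\mathrm{mmse}_\pi(\sigma)+n^{-2}. \tag{8}$$

Run (2) with a kernel satisfying $H^2(QW_a,\mathcal N(a,\sigma_0^2))\le2n^{-\gamma}$ for all $a$. Put $\bar\sigma^2=\sigma_0^2+\tau^2$ and $\epsilon=\varepsilon/5$. Note that $\tau^2\ge\eta\sigma^2/3$.

*The law of $u$.* Clipping changes $\mathcal N(x_i,\sigma_0^2)$ by at most $1/n$ in total variation. Hence $H^2(\mathrm{law}(u_i),\mathcal N(x_i,\bar\sigma^2))\le6n^{-\gamma}$. Since $|w_i-x_i|\le1+R$, the density ratio of these two laws is at most

$$\frac{\bar\sigma}{\tau}\exp\frac{(1+R)^2}{2\sigma_0^2},$$

whose logarithm is at most $n^{o(1)}$. We use the inequality $\mathrm{KL}(p\|q)\le2H^2(p,q)\,(2+\log\|dp/dq\|_\infty)$ from [22]. Summing over pixels gives, uniformly in $x$,

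$$\mathrm{KL}\big(\mathrm{law}(u)\,\|\,\mathcal N(x,\bar\sigma^2\mathrm{Id})\big)\le\kappa,\qquad\kappa=n^{1-\gamma+o(1)}. \tag{9}$$

Choose $K=\lceil4\epsilon^{-3}\exp(6\kappa/\eta\epsilon)\rceil$, so that $\log K=n^{1-\gamma+o(1)}$.

*One candidate is good.* By (9), the law of $u^+$ is within divergence $\kappa$ of $\mathcal N(x,(\sigma^2-\tau^2)\mathrm{Id})$. Talagrand's inequality [23] bounds the squared Wasserstein-2 distance to $\mathcal N(x,s^2\mathrm{Id})$ by $2s^2$ times the divergence. We can therefore couple $u^+$ with $u^\circ\sim\mathcal N(x,(\sigma^2-\tau^2)\mathrm{Id})$, independently of $\xi^1,\dots,\xi^K$, so that $\mathbb E\|u^+-u^\circ\|^2\le2\sigma^2\kappa$. With probability at least $1-\epsilon$,

$$\|u^+-u^\circ\|^2/\tau^2\le6\kappa/(\eta\epsilon). \tag{10}$$

Let $\bar{\mathcal L}=\mathbb E_\xi\,\mathcal L(u^\circ+\tau\xi)$, whose mean is $r(x)$. By Markov's inequality, the set $S=\{\mathcal L\le\bar{\mathcal L}+\epsilon\}$ satisfies $\mathbb P_\xi(u^\circ+\tau\xi\in S)\ge\epsilon/2$. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives

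$$\mathbb P_\xi(u^++\tau\xi\in S)\ge\frac{\epsilon^2}4\,e^{-\|u^+-u^\circ\|^2/\tau^2}.$$

Under (10), this is at least $1/(K\epsilon)$. All $K$ inputs then miss $S$ with probability at most $e^{-1/\epsilon}\le\epsilon$. Therefore

$$\mathbb E\min_k\tfrac1n\|z^k-x\|^2\le r(x)+3\epsilon. \tag{11}$$

*The selected candidate is almost as good.* By the definition of $\hat x$,

$$\|\hat x-x\|^2\le\min_k\|z^k-x\|^2+2Z,\qquad Z=\max_{k,l}\langle u^--x,\ z^k-z^l\rangle .$$

Suppose first that $u\sim\mathcal N(x,\bar\sigma^2\mathrm{Id})$ exactly. Then $u^-$ is independent of $u^+$, and hence of the candidates. The coordinates of $u^--x$ are independent centered Gaussians of variance at most $\omega^2=3\sigma^2/\eta$. Since $\|z^k-z^l\|^2\le n$, we would have $\mathbb Ee^{\lambda Z}\le K^2e^{\lambda^2\omega^2n/2}$.

Under the true law, (9) and the Donsker–Varadhan inequality give $\lambda\,\mathbb EZ\le\kappa+2\log K+\lambda^2\omega^2n/2$ for all $\lambda>0$. Thus, for large $n$,

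$$\frac2n\,\mathbb EZ\le2\omega\sqrt{\frac{2(\kappa+2\log K)}n}=n^{-\gamma/2+o(1)}\le\epsilon .$$

With (8) and (11), the error of (2) is at most $\mathrm{mmse}_\pi(\sigma)+5\epsilon$.

**3)** Choose $Q$ with $H^2(QW_a,\mathcal N(a,\sigma^2))\le2n^{-1-\gamma}$ for all $a$. Draw $u_i\sim Q(y_i,\cdot)$ and return $\Pi D_\sigma(u)$. The law of $u$ is within total variation $2n^{-\gamma/2}$ of $\mathcal N(x,\sigma^2\mathrm{Id})$. By (8), the error is at most $\mathrm{mmse}_\pi(\sigma)+n^{-2}+2n^{-\gamma/2}$. ∎

### D. Proof of Lemma 1 and Theorem 3

We work in photon units. We observe $N\sim\mathcal P(\mu)$ with $\mu=\zeta a\le\zeta$, and the target is $G_\mu=\mathcal N(\mu,v)$.

**1)** Let $\mathrm{He}_k$ be the monic Hermite polynomials, and define

$$S_k(u)=v^{-k/2}\,\mathrm{He}_k\big(\sqrt v+u/\sqrt v\big)\,\varphi_{\sqrt v}(u).$$

The identities $\sum_k\mathrm{He}_k(z)w^k/k!=e^{zw-w^2/2}$ and $\mathbb E\,\mathrm{He}_k(z+\xi)=z^k$ give

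$$\sum_k\frac{e^{-\mu}\mu^k}{k!}S_k(u)=\varphi_{\sqrt v}(u-\mu),\qquad\int S_k=1 .$$

Let $\nu_k$ be the mass of the negative part of $S_k$. Let $Q(k,\cdot)$ have density $(S_k)_+/(1+\nu_k)$, which is at $L^1$ distance $2\nu_k$ from $S_k$. Then $H^2(Q\mathcal P(\mu),G_\mu)\le\mathbb E\,\nu_N$. This vanishes for $\mu=0$.

We have $\mathrm{He}_k>0$ on $[2\sqrt k,\infty)$ and $\mathbb E\,\mathrm{He}_k(\xi)^2=k!$. By Cauchy–Schwarz,

$$\begin{aligned}\nu_k&\le v^{-k/2}e^{-v/2}\,\mathbb E\big[|\mathrm{He}_k(\xi)|\,e^{\sqrt v\xi}\,\mathbf 1_{\xi<2\sqrt k}\big]\\&\le v^{-k/2}\sqrt{k!}\;e^{v/2}\,\mathbb P\big(\xi<2\sqrt k-2\sqrt v\big)^{1/2}\\&\le v^{-k/2}\sqrt{k!}\;\exp\big(\tfrac v2-(\sqrt v-\sqrt k)_+^2\big).\end{aligned}$$

For $\mu>0$, let $r\in(0,1)$ solve $\mu=vre^{1-1/r}$. For all $k$,

$$-(\sqrt v-\sqrt k)_+^2\le(1/r-1)k-(1-r)v .$$

For $k\le v$ this is $2\sqrt{kv}\le k/r+rv$, and for $k>v$ the right-hand side is nonnegative. Hence

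$$\mathbb E\,\nu_N\le e^{-\mu+(r-1/2)v}\sum_k\frac{(r\sqrt v)^k}{\sqrt{k!}} .$$

Cauchy–Schwarz with weights $k+1$ gives $\sum_kw^k/\sqrt{k!}\le2(1+w^2)e^{w^2/2}$. Thus $\mathbb E\,\nu_N\le2(1+v)e^{-v\psi(\mu/v)}$. Since $\psi$ is decreasing, item 1 follows.

**2)** Choose $a\in\mathcal X$ with $\mu=\zeta a\in[\frac12\min(1,\zeta),1]$. Let $Q$ be any kernel, with largest Hellinger error $h=\max_aH$. Let $R_0,R_\mu$ be its output laws at the levels $0$ and $a$. Since $\mathcal P(\mu)$ gives mass $e^{-\mu}$ to zero, we have $R_\mu\ge e^{-\mu}R_0$.

On $E=(-\infty,-v-1]$ we have $dG_\mu/dG_0\le e^{-\mu-\mu/v}$. Moreover $|\sqrt{p(E)}-\sqrt{q(E)}|\le\sqrt2H(p,q)$ for all laws $p,q$. Therefore

$$e^{-\mu/2}\big(\sqrt{G_0(E)}-\sqrt2h\big)\le\sqrt{R_\mu(E)}\le e^{-\mu/2-\mu/(2v)}\sqrt{G_0(E)}+\sqrt2h .$$

This gives $h^2\ge c\mu^2v^{-2}G_0(E)$. Finally $G_0(E)=\mathbb P(\xi\ge\sqrt v+1/\sqrt v)\ge c\,v^{-1/2}e^{-v/2}$.

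**3)** By monotonicity, assume $v=\theta^2\zeta$. Take the levels $1$ and $1-h$, with $h\in\mathcal X$ and $h\sqrt\zeta\to1$. The affinity of the two Poisson laws tends to $e^{-1/8}$. That of the two Gaussian laws tends to the smaller value $e^{-1/(8\theta^2)}$. By the triangle inequality and contraction, the Gaussian Hellinger distance exceeds the Poisson one by at most $2\sqrt{\delta(\sigma)}$. ∎

*Proof of Theorem 3.* By Lemma 2, $\varepsilon\le m(W)/4$ for large $n$. We apply Theorem 1 with $\eta=1/\log n$. Note that $v=\theta^2\max(\zeta,2\log n)$.

Let $\theta<1$. Use item 2 of Lemma 1 when $\zeta\le2\log n$, and item 3 otherwise. In both cases $\delta((1+\eta)\sigma)\ge n^{-\theta^2-o(1)}$. Letting $\gamma$ decrease to $\theta^2$ gives the first claim.

Let $\zeta=o(\log n)$. Since $\psi(0^+)=\frac12$, we have $\delta((1-\eta)\sigma)\le n^{-\theta^2+o(1)}$ for every $\theta>0$. For $\theta<1$, letting $\gamma$ increase to $\theta^2$ gives the second claim. For $\theta>1$ we get $\mathcal K(\sigma)=1$.

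If $\zeta/\log n\to\infty$ and $\theta>1$, then $v\psi(\theta^{-2})/\log n\to\infty$, and again $\mathcal K(\sigma)=1$.

Finally, let $\theta\ge3$. Then $v\ge18\log n$ and $\zeta/v\le\frac19<\frac1{2e}$. Taking $r=\frac12$ gives $\psi(\frac1{2e})=\frac1{2e}-\frac18>\frac1{17}$. Hence $\delta(\sigma)\le n^{-18/17+o(1)}$ and $\mathcal K(\sigma)=1$. ∎

### E. Proof of Corollary 1

Use the construction of Appendix B for Poisson denoising, with $\eta=1$ and a large constant $\sigma=\sigma(\zeta,\alpha)$. By Lemmas 1 and 2, $\Delta$ and $m(W)$ are bounded below independently of $n$.

Given counts $\mathcal P(\zeta x)$, send each photon of pixel $j$ to bin $i$ with probability $A_{ij}$, and discard it with the remaining probability. This produces exactly the data (1). Hence (7) applies to any algorithm for (1).

It remains to bound the Bayes error. Let $x,x'$ be independent with law $P^{\otimes n}$. Since $\mathrm{Var}(P)\ge\frac1{24}$, we have $\mathbb E\|A(x-x')\|^2\ge\alpha n/12$. Changing one coordinate of $x$ or $x'$ changes $\|A(x-x')\|^2$ by at most 2. McDiarmid's inequality gives

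$$\mathbb P\big(\|A(x-x')\|^2\le\alpha n/24\big)\le e^{-\alpha^2n/2304}.$$

The entries of $Ax$ and $Ax'$ are at most 1, so the two data distributions have affinity at most $\exp(-\zeta\|A(x-x')\|^2/8)$. The affinity bounds the probability that the wrong codeword has at least the likelihood of the true one. Also $M-1\le e^{nI(\sigma)}\le e^{n/(8\sigma^2)}$. Maximum likelihood decoding thus fails with average probability at most

$$e^{n/(8\sigma^2)}\big(e^{-\zeta\alpha n/192}+e^{-\alpha^2n/2304}\big),$$

which is exponentially small for $\sigma$ large. Add the Bayes error to the quantities controlled in step 6 of Appendix B. Some codebook in the resulting event has all the stated properties. ∎

### F. Proof of Proposition 1

For $h\in\mathbb R^n$ and $b>0$, define

$$F_x(h,b)=\log\int\exp\Big(\langle h,x'-x\rangle-\frac b2\|x'-x\|^2\Big)\,\pi(dx').$$

This function is convex in $h$ and in $b$. Let $t=\zeta/2$ and $a=3\zeta/10$, and put

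$$\Psi_P(b)=\mathbb E\,F_x(t(y-x),b),\qquad\Psi_G(b)=\mathbb E\,F_x(\sqrt a\,\xi,b).$$

The tilted measure in $\Psi_P(t)$ is the Gaussian posterior at input $y$ and level $t^{-1/2}$. The tilted measure in $\Psi_G(a)$ is the true posterior for Gaussian data of level $a^{-1/2}$. Hence

$$\mathbb E\|D^*_{t^{-1/2}}(y)-x\|^2\le-2\Psi_P'(t),\qquad-\Psi_G'(a)=n\,\mathrm{mmse}_\pi(a^{-1/2}).$$

Two applications of Jensen's inequality give $\Psi_P(t)\ge\mathbb E\,F_x(0,t)\ge\Psi_G(t+a)$.

We claim that $\Psi_P(a)\le\Psi_G(a)$. It suffices to replace the coordinates of $h$ one at a time. Let $f$ be $F_x(\cdot,a)$ as a function of $h_i$. Its second and third derivatives are central moments of a variable supported in an interval of length 1. Thus $|f'''|\le f''$, and

$$f(z+\tfrac12)-f(z)-\tfrac12f'(z)\le(e^{1/2}-\tfrac32)f''(z)\le0.15\,f''(z).$$

For $r\in[0,1]$, let $Z_r=\frac12(N_r-r\zeta x_i)+\sqrt{(1-r)a}\,\xi$, with $N_r\sim\mathcal P(r\zeta x_i)$ independent of $\xi$. The derivatives of $f$ are bounded, and

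$$\frac d{dr}\mathbb Ef(Z_r)=\mathbb E\Big[\zeta x_i\big(f(Z_r+\tfrac12)-f(Z_r)-\tfrac12f'(Z_r)\big)-\tfrac a2f''(Z_r)\Big]\le0 .$$

This proves the claim. By convexity in $b$,

$$-\Psi_P'(t)\le\frac{\Psi_P(a)-\Psi_P(t)}{t-a}\le\frac{\Psi_G(a)-\Psi_G(a+t)}{t-a}\le-\frac t{t-a}\,\Psi_G'(a).$$

We have $2t/(t-a)=5$ and $a^{-1/2}\le2/\sqrt\zeta$. Since $\mathrm{mmse}_\pi$ is non-decreasing in the noise level, the proposition follows. ∎
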